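# Anomaly Localization with Mixed Sensor and Process Faults: A Minimax Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based anomaly localization uses a covariance graph when instruments fail and a Gaussian graphical model when the monitored process changes. We ask what localization costs when both kinds of fault may be present and their types are unknown. For $d$ Gaussian sensors, at most $m\ge2$ faults and margin $h$, we prove that the minimax sample size is of order
$$\Big(\frac{d^2\log m}{h^4}\Big)^{1/3}+\frac{\sqrt{d\log d}}{h^2}.$$
The first term is absent when the types are known. Not knowing them therefore raises the exponent of $d$ from $1/2$ to $2/3$, even if only the locations are wanted. A cross-fitted sparsest subgraph method attains the rate and recovers the types as well. It assumes no sparsity and runs in time $C^m$ times a polynomial.

## 1 Introduction

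Anomaly localization asks which sensors account for the difference between a reference dataset and a target dataset. Idé et al. [1, 2] approached it by comparing dependency graphs. Hara et al. [3] observed that the healthy sensors form an independent set of the difference graph, and proved consistency for a sparsest subgraph estimator and its convex relaxation. They recommend the covariance graph for faults in the sensors and the Gaussian graphical model (GGM) for changes in the underlying system.

This advice presupposes that all faults are of one kind, and that the kind is known before any fault has been found. Can we localize faults without this knowledge, and how many more samples does it take?

Related methods also fix one notion of change, either marginal [4] or conditional [5, 6, 7]. Dunia and Qin [8] diagnose sensor and process faults jointly, using specified fault directions. The closest work in aim is that of Suhr et al. [9], who separate measurement anomalies from mechanistic ones and prove identifiability results given a causal graph. We know of no sample complexity result for mixed faults. For GGM faults alone, the guarantees of [3, Theorems 3 and 4] require the graphical Lasso conditions, and their sample sizes carry factors $d^4\log d$ and $d^2\log d$ under $\ell_1$-type margins.

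We make three contributions. First, we formulate the mixed problem, in which neither graph need have a nontrivial independent set of healthy sensors. Second, we give a method that recovers locations and types, and that needs far fewer samples than sensors when the margin is fixed. Third, we prove a lower bound that matches up to a constant factor, including the logarithms. Table 1 shows the resulting gap.

Table 1: Order of the minimax sample size for locating the faults, when their number and the margin are fixed.

| Faults | Types | Sample size |
|---|---|---|
| Several | Known for each sensor | $\sqrt{d\log d}$ |
| One | Unknown | $\sqrt{d\log d}$ |
| **Two or more** | **Unknown** | $d^{2/3}$ |

All proofs are in the supplemental material after the references.

## 2 Anomaly Localization with Mixed Faults

The reference and target datasets are independent i.i.d. samples from $\mathcal N(0,\Sigma_{\rm A})$ and $\mathcal N(0,\Sigma_{\rm B})$ on $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm.

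### 2.1 Problem Definition

A *diagnosis* $T$ is a set of pairs $(j,\mathrm{sen})$ or $(j,\mathrm{pro})$, with at most one pair for each sensor $j$. Let $\mathcal S(T)$ and $\mathcal P(T)$ be the sensors labelled sen and pro. Let $\mathcal J(T)$ be their union and $\mathcal I(T)$ its complement.

We discard the sensor faults and condition on the process faults. That is, $\Sigma[T]$ denotes the $d\times d$ matrix equal to
$$\Sigma_{\mathcal{II}}-\Sigma_{\mathcal{IP}}\Sigma_{\mathcal{PP}}^{-1}\Sigma_{\mathcal{PI}}$$
on $\mathcal I\times\mathcal I$ and to zero elsewhere. The *residual graph* of $T$ is
$$\Gamma(T):=\Sigma_{\rm B}[T]-\Sigma_{\rm A}[T].$$

**Assumption 1 (Mixed Neighborhood Preservation)** *The eigenvalues of $\Sigma_{\rm A}$ and $\Sigma_{\rm B}$ lie in $[1/\kappa,\kappa]$, and $\Gamma(T^*)=0$ for a diagnosis $T^*$ with $|T^*|\le m$.*

**Assumption 2 (Margin)** *Every diagnosis with $|T|\le|T^*|$ satisfies $\|\Gamma(T)\|_F^2\ge h^2|T^*\setminus T|$.*

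Assumption 2 holds for some $h>0$ exactly when $T^*$ is the unique smallest diagnosis with no residual. It is a Euclidean, per-fault version of the margin in [3, Theorem 1].

**Problem 1 (Mixed Anomaly Localization)** *Recover $\mathcal J(T^*)$ from the two datasets.*

Throughout, $\kappa\ge2$ is fixed, $0<h\le1$, $2\le m\le d^{2/3}/\log d$, and $d$ exceeds a constant depending on $\kappa$. Constants $C,c>0$ depend only on $\kappa$ and may change from line to line.

### 2.2 Graph Representation of Mixed Faults

If $\mathcal P=\emptyset$, Assumption 1 says that the signed covariance graph is unchanged among the healthy sensors. If $\mathcal S=\emptyset$, it says the same of the GGM. In general it describes a change in the process observed through faulty instruments.

**Proposition 1** *We have $\Gamma(T)=0$ if and only if there is a positive definite $\Sigma'$ such that $\Sigma'^{-1}$ and $\Sigma_{\rm A}^{-1}$ differ only in the rows and columns of $\mathcal P(T)$, while $\Sigma_{\rm B}$ and $\Sigma'$ differ only in those of $\mathcal S(T)$.*

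For an example, let $\Sigma_{\rm A}=I$. Let $y$ be a faulty sensor, and let $w=u^\top x$ be a unit combination of the healthy sensors $x$. The target covariances
$$\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\rho\\ \rho&1+\rho^2\end{pmatrix}\tag{1}$$
for $(y,w)$ describe a sensor fault and a process fault, respectively.

Now take one fault of each kind, along orthogonal directions $u_1,u_2$ with no zero entries. On the healthy block, the precision matrix changes by $\rho^2u_1u_1^\top/(1-\rho^2)$ and the covariance changes by $\rho^2u_2u_2^\top$. The healthy sensors thus form a clique in both difference graphs.

## 3 An Optimal Localization Method

Split each dataset into four batches of size $n$. For $k=1,\dots,4$, let $\hat\Gamma_k(T)$ be the residual graph computed from the matrices $n^{-1}\sum xx^\top$ of the $k$th batches. This inverts only blocks of order at most $m$, so $n$ may be much smaller than $d$.

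### 3.1 The Cross-Fitted Sparsest Subgraph Formulation

We replace the objective of [3] by
$$f(T):=\langle\hat\Gamma_3(T),\hat\Gamma_4(T)\rangle .$$
Multiplying independent estimates is a standard way to remove bias in high-dimensional testing [10].

The value $f(T)$ is too noisy to use by itself when $n\ll d$. However, changing $s$ pairs of a diagnosis changes its residual graph by a matrix of rank at most $4s$, both in the population and in the sample. Differences $f(T)-f(T')$ are therefore much more accurate than the individual values.

### 3.2 Searching the Diagnoses

For a diagnosis $T_0$, rank the sensors $i\in\mathcal I(T_0)$ in decreasing order of
$$r_i(T_0):=\langle\hat\Gamma_1(T_0)e_i,\hat\Gamma_2(T_0)e_i\rangle,$$
breaking ties by index. Put $K:=\lceil176\kappa^4\rceil$.

We call $T$ *admissible* if $|T|\le m$ and, for every $T_0\subsetneq T$, there is a $b\ge1$ such that at least $b$ sensors of $\mathcal J(T\setminus T_0)$ are among the first $Kb$ in the ranking for $T_0$.

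This is a noise-tolerant relative of the bounded search tree for vertex cover [11]. It works because the missing faults carry a constant fraction of the squared residual, whatever their types.

**Theorem 1** *(a) The admissible diagnoses can be listed in $C^m\,\mathrm{poly}(n,d)$ arithmetic operations. For each $s$, at most $(m+4eK)^s$ of them satisfy $|T\triangle T^*|=s$.*

*(b) Under Assumptions 1 and 2, if $n\ge C(\sqrt{d\log d}/h^2+m\log d)$, then $T^*$ is admissible with probability at least $1-2d^{-2}$.*

The count in (a) does not involve $d$. This is why the first term of our rate contains $\log m$ rather than $\log d$.

### 3.3 Finite Sample Consistency

Algorithm 1 selects the number of faults by pairwise comparisons, in the manner of Lepski [12]. It needs neither $|T^*|$ nor $h$.

**Algorithm 1** Mixed Fault Localization

1. List the admissible diagnoses.
2. Keep each admissible $T$ such that $f(T)\le f(T')+\gamma|T\triangle T'|$ for all admissible $T'$.
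3. Return a smallest diagnosis $\hat T$ that was kept.

**Theorem 2** *Let $1/d\le\delta\le1/3$ and $L:=\log(m/\delta)$. There are constants $C_0,C$ such that the following holds with $\gamma:=C_0(\sqrt{dL}/n+d\sqrt L/n^{3/2})$. Under Assumptions 1 and 2, if*
$$n\ge C\Big\{\Big(\frac{d^2L}{h^4}\Big)^{1/3}+\frac{\sqrt{d\log d}}{h^2}\Big\},$$
*then $\hat T=T^*$ with probability at least $1-\delta$. If Assumption 2 is imposed only on diagnoses with $\mathcal J(T)\ne\mathcal J(T^*)$, then $\mathcal J(\hat T)=\mathcal J(T^*)$ with the same probability.*

The last statement covers faults whose location is identifiable but whose type is not. The running time is $C^m\,\mathrm{poly}(n,d)$, which is polynomial for $m=O(\log d)$.

As a benchmark, the row scores alone suffice when types cannot be confused.

**Proposition 2** *Let Assumptions 1 and 2 hold. Suppose that $|T^*|\le1$, or that we know for each sensor which label it would carry if faulty. Then $\mathcal J(T^*)$ can be recovered with the sample size and probability of Theorem 1(b).*

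## 4 The Cost of Unknown Fault Types

Put $n_*:=(d^2\log m/h^4)^{1/3}+\sqrt{d\log d}/h^2$.

**Theorem 3** *Let $h\le10^{-5}$. Every estimator of $\mathcal J(T^*)$ that uses at most $cn_*$ target samples errs with probability at least $2/5$ on some instance satisfying Assumptions 1 and 2 with $\kappa=2$. This holds even if $\Sigma_{\rm A}$ is known. The second term of $n_*$ is already necessary for a single sensor fault.*

**Corollary 1** *For $h\le10^{-5}$, the minimax sample size of Problem 1 at error probability $1/3$ is $\Theta(n_*)$. Recovering the types as well has the same order.*

Example (1) gives a heuristic for the exponent. With $n\ll d$ samples and constant $\rho$, the best estimate of $u$ has squared correlation about $n/d$ with $u$. The two fault types give variances along this estimate that differ by about $n/d$. The difference is visible only if $n/d\gtrsim n^{-1/2}$, that is, $n\gtrsim d^{2/3}$. The proof adds a second sensor that is healthy under one type and faulty under the other, so an error in type becomes an error in location.

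Both scales have precedents in other problems. The scale $\sqrt d$ is that of testing linear independence [13], and our argument for the second term follows that standard construction. An error of order $d/n^{3/2}$ occurs in the cubic moment estimator of Kong and Valiant [14] for unexplained variance in regression.

Unknown types also have a computational cost. With known types, a proposed faulty set can be checked by computing one residual graph. Without them, this check is hard.

**Proposition 3** *Given rational $\Sigma_{\rm A},\Sigma_{\rm B}$ with eigenvalues in $[1/2,2]$ and a set $\mathcal J$ of any size, it is NP-complete to decide whether some $T$ has $\mathcal J(T)=\mathcal J$ and $\Gamma(T)=0$.*

## 5 Conclusion

Sensor and process faults can be localized together, without choosing a graph in advance. For a fixed margin and number of faults, the price of not knowing the types is an increase from $\sqrt{d\log d}$ to $d^{2/3}$ samples.

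Our results concern Gaussian data with bounded condition number. We have not optimized the constants or run experiments. Proposition 3 carries no margin promise, so it does not settle whether the factor $C^m$ is needed at constant margin.

# Supplemental Material

## A Algebra of Residual Graphs

**Proof of Proposition 1.** The block of a precision matrix outside $\mathcal P$ is the inverse of $\mathrm{Cov}(x_{\mathcal I\cup\mathcal S}\mid x_{\mathcal P})$. So if $\Sigma'$ exists, then $\Sigma_{\rm A}[T]=\Sigma'[T]=\Sigma_{\rm B}[T]$.

Conversely, suppose $\Gamma(T)=0$. Let $(a_{\mathcal I},a_{\mathcal S})$ be the residual given $x_{\mathcal P}$ under $\Sigma_{\rm A}$, and write $a_{\mathcal S}=Wa_{\mathcal I}+\varepsilon$ with $\varepsilon$ independent of $a_{\mathcal I}$. Draw $x'_{\mathcal I\cup\mathcal P}$ from the target law and put $x'_{\mathcal S}=Wx'_{\mathcal I}+\varepsilon$, with $\varepsilon$ independent. The conditional covariance of $x'$ given $x'_{\mathcal P}$ equals the reference one. Hence $\Sigma'=\mathrm{Cov}(x')$ has both properties. ∎

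By the quotient rule for Schur complements, adding one pair to $T$ updates $X=\Sigma[T]$ as follows:
$$(j,\mathrm{sen}):\ \text{set row and column }j\text{ to zero};\qquad(j,\mathrm{pro}):\ X\mapsto X-Xe_je_j^\top X/X_{jj}.\tag{2}$$
Each update has rank at most two. Passing from $T$ to $T'$ through $T\cap T'$, for both datasets, gives
$$\operatorname{rank}(\Gamma(T)-\Gamma(T'))\le4|T\triangle T'|.\tag{3}$$
Almost surely the same holds for each $\hat\Gamma_k$ when $|T|,|T'|\le m\le n$.

Let $\Pi_M$ be the coordinate projection onto $M$.

**Lemma 1** *If $T\cup T^*$ is a diagnosis and $M=\mathcal J(T^*\setminus T)$, then $\|\Gamma(T)\|_F^2\le11\kappa^4\|\Gamma(T)\Pi_M\|_F^2$.*

*Proof.* Let $A,B$ be the restrictions of $\Sigma_{\rm A}[T],\Sigma_{\rm B}[T]$ to $\mathcal I(T)$, and put $R=B-A$. Principal submatrices and Schur complements keep eigenvalues in $[1/\kappa,\kappa]$.

Put $Q=\mathcal P(T^*\setminus T)$ and $H=\mathcal I(T)\setminus M$. For $X\in\{A,B\}$, let $\beta_X=X_{QQ}^{-1}X_{QH}$. Since $\beta_X^\top X_{QQ}\beta_X\preceq X_{HH}$, we have $\|\beta_X\|\le\kappa$.

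By (2), $\Gamma(T^*)=0$ implies $\Gamma(T\cup T^*)=0$. Therefore
$$R_{HH}=B_{HQ}\beta_B-\beta_A^\top A_{QH}=R_{HQ}\beta_B+\beta_A^\top R_{QH}-\beta_A^\top R_{QQ}\beta_B.$$
With $\phi=\|\Gamma(T)\Pi_M\|_F$, this gives $\|R_{HH}\|_F\le3\kappa^2\phi$. The remaining entries of $R$ have squared sum at most $2\phi^2$. ∎

## B Concentration

We use two standard facts [15, Proposition 5.16 and Corollary 5.35].

- For independent standard normals $\zeta_i$, we have $|\sum a_i(\zeta_i^2-1)|\le C(\|a\|\sqrt t+\|a\|_\infty t)$ except with probability $2e^{-t}$.
- For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$.

The hypotheses of Theorems 1(b) and 2 let us assume $\min(n,d)\ge Cm\log d$ with $C$ as large as needed. For Theorem 2 this follows from $n\ge Cd^{2/3}$. For $|T|\le m$, write
$$\hat\Gamma_k(T)=\alpha_T\Gamma(T)+E_k(T),\qquad\alpha_T=1-|\mathcal P(T)|/n\in[3/4,1],\qquad\lambda=d/n.$$

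**Lemma 2** *(a) Fix $T$, $k$ and $t\le n$. If the matrix $F$ is independent of batch $k$, then $|\langle F,E_k(T)\rangle|\le C\|F\|_F\sqrt{t/n}$ except with probability $4e^{-t}$.*

*(b) With probability at least $1-d^{-2}$, for all $k$, $i$ and $|T|\le m$,*
$$\|E_k(T)e_i\|\le C\sqrt\lambda,\qquad\|E_k(T)\|\le C(\sqrt\lambda+\lambda).$$

*Proof.* Consider one batch of one dataset. The nonzero block of $n\hat\Sigma[T]$ is the Gram matrix of the data columns in $\mathcal I$ after projecting out those in $\mathcal P$. Conditioning on the latter shows that $n\hat\Sigma[T]$ has the law of $VZ^\top ZV$. Here $V=\Sigma[T]^{1/2}$, and $Z$ is a standard Gaussian $\nu\times d$ matrix with $\nu=n-|\mathcal P|$. Thus $E_k(T)$ is a difference of two matrices distributed as $V(Z^\top Z-\nu I)V/n$, with $\|V\|^2\le\kappa$.

For (a), condition on $F$, diagonalize the symmetric part of $VFV$, and apply the first fact.

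For (b), the second fact gives $\|Z^\top Z-\nu I\|\le C(\sqrt{nd}+d)$ except with probability $2e^{-d}$. For a fixed unit vector $v$,
$$(Z^\top Z-\nu I)v=(\|Zv\|^2-\nu)v+\|Zv\|\,g,$$
where $g$ is standard Gaussian on $v^\perp$. By the first fact, this has norm at most $C\sqrt{nd}$ except with probability $4e^{-\min(n,d)}$. Take $v$ parallel to $Ve_i$, and use a union bound over $k$, $i$ and the at most $(2d+1)^m$ diagnoses. ∎

Put $r(T,M)=\sum_{i\in M}r_i(T)$.

**Lemma 3** *There is $\gamma_1=C\sqrt{d\log d}/n$ such that, with probability at least $1-2d^{-2}$, Lemma 2(b) and the following both hold. For all $|T|\le m$ and all $M\subseteq\mathcal I(T)$ with $1\le|M|\le Km$,*
$$\tfrac14\phi^2-\gamma_1\ell\le r(T,M)\le2\phi^2+\gamma_1\ell,$$
*where $\phi=\|\Gamma(T)\Pi_M\|_F$ and $\ell=|T\triangle T^*|+|M|$.*

*Proof.* Expand
$$r(T,M)=\alpha_T^2\phi^2+\alpha_T\langle\Gamma(T)\Pi_M,E_1(T)\rangle+\langle\hat\Gamma_1(T)\Pi_M,E_2(T)\rangle.$$
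Apply Lemma 2(a) to both inner products with $t=5\ell\log d\le n$. At most $(3d)^\ell$ pairs $(T,M)$ have a given $\ell$, so the total failure probability is at most $\sum_{\ell\ge1}8(3d)^\ell d^{-5\ell}\le d^{-2}$.

Lemma 2(b) gives $\|\hat\Gamma_1(T)\Pi_M\|_F\le\phi+C\sqrt{\ell\lambda}$. Hence
$$|r(T,M)-\alpha_T^2\phi^2|\le C(\phi+\sqrt{\ell\lambda})\sqrt{\ell\log d/n}\le\tfrac14\phi^2+C\ell\sqrt{d\log d}/n.$$
The claim follows since $1/2\le\alpha_T^2\le1$. ∎

## C Proofs of the Upper Bounds

**Proof of Theorem 1(a).** A *move of size $b$* adds to the current diagnosis $b$ of its first $Kb$ ranked sensors, with arbitrary labels. There are at most $2^b\binom{Kb}{b}\le(2eK)^b$ such moves. An integer $a$ has at most $2^a$ compositions. So from any starting point there are at most $(4eK)^a$ sequences of moves of total size $a$.

By definition, an admissible $T$ can be reached by moves from each of its subsets. To list the admissible diagnoses, enumerate the sequences from $\emptyset$ of total size at most $m$, and check the at most $2^m$ subsets of each result.

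To count those at distance $s$ from $T^*$, first choose $T\cap T^*$ and then reach $T$ from it. This gives at most
$$\sum_{j=0}^s m^j(4eK)^{s-j}\le(m+4eK)^s.\qquad∎$$

**Proof of Theorem 1(b).** Work on the event of Lemma 3. The sample size ensures $h^2>352\kappa^4\gamma_1$.

Suppose admissibility fails at $T_0\subsetneq T^*$. Put $M=\mathcal J(T^*\setminus T_0)$ and $s=|M|$, and let $M'$ be the first $Ks$ sensors in the ranking for $T_0$. For each $b\le s$, the $b$th best sensor of $M$ has rank greater than $Kb$. Its score is therefore at most the average score at ranks $K(b-1)+1,\dots,Kb$. Summing over $b$ gives $r(T_0,M)\le r(T_0,M')/K$.

Lemmas 1 and 3 now yield
$$\frac{\|\Gamma(T_0)\|_F^2}{44\kappa^4}-2s\gamma_1\le\frac{2\|\Gamma(T_0)\|_F^2}{K}+2s\gamma_1.$$
Since $K\ge176\kappa^4$, we get $\|\Gamma(T_0)\|_F^2\le352\kappa^4\gamma_1s<h^2s$. This contradicts Assumption 2. The assumption was used only for proper subsets of $T^*$. ∎

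**Proof of Theorem 2.** Fix $T$ with $|T|\le m$ and $s=|T\triangle T^*|\ge1$. Write $\Gamma=\Gamma(T)$, $\alpha=\alpha_T$ and $D_k=\hat\Gamma_k(T)-\hat\Gamma_k(T^*)$.

By (3), both $D_k$ and $\Gamma$ have rank at most $4s$. Hence $D_k-\alpha\Gamma=E_k(T)-E_k(T^*)$ has rank at most $8s$. On the event of Lemma 2(b),
$$\|D_k\|_F\le\|\Gamma\|_F+C\sqrt s(\sqrt\lambda+\lambda).\tag{4}$$

Since $\hat\Gamma_3(T^*)=E_3(T^*)$,
$$\begin{aligned}f(T)-f(T^*)&=\langle D_3,\hat\Gamma_4(T)\rangle+\langle E_3(T^*),D_4\rangle\\&=\alpha^2\|\Gamma\|_F^2+\alpha\langle\Gamma,E_3(T)\rangle-\alpha\langle\Gamma,E_3(T^*)\rangle+\langle D_3,E_4(T)\rangle+\langle D_4,E_3(T^*)\rangle.\end{aligned}$$
In each of the last four inner products, the first factor is independent of the batch that defines the second. Apply Lemma 2(a) to each, with
$$t=s\log\big(64(m+4eK)/\delta\big)\le CsL\le n.$$

The admissible list depends only on batches 1 and 2. Conditionally on these, Theorem 1(a) bounds the total failure probability over the list by $\sum_{s\ge1}16(\delta/64)^s\le\delta/2$. Intersecting with the event of Lemma 3 gives an event of probability at least $1-\delta$.

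On this event $T^*$ is admissible. By (4), every other admissible $T$ satisfies
$$\begin{aligned}f(T)-f(T^*)&\ge\tfrac12\|\Gamma\|_F^2-C\big(\|\Gamma\|_F+\sqrt s(\sqrt\lambda+\lambda)\big)\sqrt{sL/n}\\&\ge\tfrac14\|\Gamma(T)\|_F^2-\gamma|T\triangle T^*|,\end{aligned}\tag{5}$$
where we used $L\le d$ and took $C_0$ large.

By (5), Algorithm 1 keeps $T^*$. Thus $|\hat T|\le|T^*|$, which implies $|\hat T\triangle T^*|\le2|T^*\setminus\hat T|$. Since $\hat T$ is also kept, $f(\hat T)-f(T^*)\le\gamma|\hat T\triangle T^*|$. Combining this with (5) gives
$$\|\Gamma(\hat T)\|_F^2\le16\gamma|T^*\setminus\hat T|.$$
The sample size ensures $16\gamma<h^2$. So either $\hat T=T^*$, or $\hat T$ violates the margin inequality. Both claims follow. ∎

**Proof of Proposition 2.** Return a smallest admissible $T$ with $\max_ir_i(T)\le\gamma_1$, using the given labels if there are any. On the event of Lemma 3, $T^*$ qualifies.

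Consider a candidate with $|T|\le|T^*|$ and $\mathcal J(T)\ne\mathcal J(T^*)$. Under either hypothesis, $T\cup T^*$ is a diagnosis. With $M=\mathcal J(T^*\setminus T)$ and $s=|M|\ge1$, Lemmas 1 and 3 give
$$r(T,M)\ge\frac{sh^2}{44\kappa^4}-3s\gamma_1>s\gamma_1.$$
So $T$ does not qualify. ∎

## D Proofs of the Lower Bounds

In this section $n$ is the total number of target samples. We use two standard formulas.

For laws $Q_1,\dots,Q_M,Q$ and disjoint events $A_k$, Cauchy–Schwarz gives $Q_k(A_k)\le Q(A_k)+\sqrt{\chi^2(Q_k\|Q)Q(A_k)}$. Hence
$$\frac1M\sum_kQ_k(A_k)\le\frac1M+\sqrt{\frac{\max_k\chi^2(Q_k\|Q)}{M}}.\tag{6}$$

For symmetric $\Delta,\Delta'$ of norm less than one, the centered Gaussian densities satisfy
$$\int\varphi_{I+\Delta}\,\varphi_{I+\Delta'}/\varphi_I=\det(I-\Delta\Delta')^{-1/2}.\tag{7}$$

It suffices to prove Theorem 3 for each term of $n_*$ separately.

### D.1 Theorem 3: The First Term

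**The instances.** Put $N=m-1$, $p=d-2N$ and $\rho^2=60h$, so that $\rho\le1/40$. The sensors are $y_1,z_1,\dots,y_N,z_N$ and a block $x\in\mathbb R^p$. Let $\Sigma_{\rm A}=I$.

Take a $p\times N$ matrix $U=(u_1,\dots,u_N)$ with orthonormal columns, and numbers $\rho_l$, such that
$$\rho/2\le\rho_l\le2\rho\ \text{ for all }l,\qquad\|\Pi_EU\|\le1/8\ \text{ for all }|E|\le m.\tag{8}$$
Under $\Sigma_{\rm B}$, the triples $(y_l,z_l,w_l)$ with $w_l=u_l^\top x$ are independent, with covariances
$$\begin{pmatrix}1&1/2&\rho_l\\1/2&5/4&\rho_l/2\\ \rho_l&\rho_l/2&1+\theta_l\rho_l^2\end{pmatrix},\qquad\theta_l\in\{0,1\}.$$
The component of $x$ orthogonal to the $u_l$ is independent and standard. At $\rho_l=0$ the eigenvalues lie in $[0.6,1.65]$, and the perturbation has norm below $0.06$. So we may take $\kappa=2$.

If $\theta_l=1$, conditioning on $y_l$ leaves $(z_l,w_l)$ with identity covariance. If $\theta_l=0$, discarding $y_l$ and $z_l$ leaves $w_l$ standard.

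In hypothesis $k\in\{0,\dots,N\}$ we set $\theta_l=0$ only for $l=k$. Its diagnosis $T_k$ consists of $(y_l,\mathrm{pro})$ for $l\ne k$, together with $(y_k,\mathrm{sen})$ and $(z_k,\mathrm{sen})$ if $k\ge1$. These $m$ diagnoses have size at most $m$ and distinct sets $\mathcal J(T_k)$.

**The margin.** Let $|T|\le|T_k|$ and $s=|T_k\setminus T|$. Let $T'$ be the part of $T$ outside the block $x$, and put $\Delta=\Gamma(T')$. In an orthonormal basis containing the $u_l$, the matrix $\Delta$ is block diagonal over the triples and zero elsewhere.

Consider a triple in which $T$ misses a pair of $T_k$.

- If $\theta_l=1$, then $y_l$ is not conditioned on. The $(w_l,w_l)$ entry of $\Delta$ is $\rho_l^2$ or $4\rho_l^2/5$.
- If $\theta_l=0$ and $y_l$ or $z_l$ is conditioned on, that entry is $-\rho_l^2$ or $-\rho_l^2/5$.
- If $\theta_l=0$ and neither is conditioned on, one of them is unlabelled. Its entry with $w_l$ is at least $\rho_l/2$.

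There are at least $s/2$ such triples, so $\|\Delta\|_F^2\ge(s/2)(\rho^2/20)^2$.

Let $E$ be the coordinates of $x$ labelled by $T$, and let $Q\subseteq E$ be those labelled pro. The columns of $\Delta$ indexed by $x$ form a matrix that is unchanged by right multiplication by $UU^\top$. By (8), $\|\Delta\Pi_E\|_F\le\|\Delta\|_F/8$.

On $\mathcal I=\mathcal I(T)$,
$$\Gamma(T)=\Delta_{\mathcal{II}}-\Delta_{\mathcal IQ}(I+\Delta_{QQ})^{-1}\Delta_{Q\mathcal I}.$$
The first term has Frobenius norm at least $\frac34\|\Delta\|_F$. The second has Frobenius norm at most $\frac14\|\Delta\|_F$, because $\|\Delta\|\le1$ and the inverse has norm at most $2$. Thus $\|\Gamma(T)\|_F^2\ge s\rho^4/3200\ge sh^2$, and Assumption 2 holds.

**The prior.** Put $q=p-N+1\ge d/2$. Draw $U$ uniformly, and independently draw i.i.d. $R_l>0$ with $qR_l^2\sim\chi_q^2$. Set $v_l=R_lu_l$ and $\rho_l=\rho R_l$. Given the other $v_l$, the vector $v_k$ is $\mathcal N(0,I/q)$ on their $q$-dimensional orthogonal complement.

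Condition (8) has probability at least $0.99$ for large $d$. The bounds on $R_l$ follow from the first fact of Section B. For the bounds on $U$, write $U=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. The second fact and a union bound over $E$ give $\max_E\|\Pi_EU\|\le C\sqrt{m\log d/d}\le Cd^{-1/6}$ with probability tending to one.

Let $P_k$ be the law of the target data in hypothesis $k$, averaged over this prior conditioned on (8).

The observations of the $y_l$ and $z_l$ have the same law in every instance. Let $Y_l\in\mathbb R^n$ collect those of $y_l$. Given these observations and the $v_l$, the $n\times p$ data matrix of $x$ is
$$\rho\sum_lY_lv_l^\top+W.$$
The rows of $W$ are i.i.d. They are standard if $k=0$, and $\mathcal N(0,I-\rho^2v_kv_k^\top)$ if $k\ge1$.

We pass to simpler laws $Q_k$ that use the unconditioned prior. Under $Q_0$, the matrix $W$ is standard. Under $Q_k$ with $k\ge1$, it is standard unless $\|v_k\|\le2$ and $\|Y_k\|^2\le100n$. In that case it has covariance $I-\rho^2\Xi_k\otimes v_kv_k^\top$, where $\Xi_k$ projects $\mathbb R^n$ onto $Y_k^\perp$.

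Removing the conditioning costs at most $0.01$ in total variation. The cutoff on $Y_k$ costs at most $0.01$ by Markov's inequality. Inserting $\Xi_k$ changes one variance from $1-\rho_k^2$ to $1$, which costs at most $\rho_k^2\le0.01$. Therefore
$$\mathrm{TV}(P_k,Q_k)\le0.03.\tag{9}$$

**The divergence.** Fix $k\ge1$. Reveal the $v_l$ with $l\ne k$, which can only increase $\chi^2(Q_k\|Q_0)$. Condition on them and on all observations of the $y_l$ and $z_l$. If $\|Y_k\|^2>100n$, the two conditional laws agree.

Otherwise, subtract the known terms and drop the component in the span of the revealed vectors, which is independent standard noise under both laws. Rotate $\mathbb R^n$ so that $Y_k$ is the first axis. Write $v=v_k$, $\bar v=v\mathbf 1\{\|v\|\le2\}$ and $\tau=\rho\|Y_k\|$.

Under both laws, the first row is $g=\tau v+\mathcal N(0,I_q)$. Given $v$, the other $n-1$ rows are i.i.d. and independent of $g$. They are standard under $Q_0$ and $\mathcal N(0,I-\rho^2\bar v\bar v^\top)$ under $Q_k$.

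Let $v,v'$ be independent draws from the posterior given $g$. By (7), the conditional divergence satisfies
$$1+\chi^2=\mathbb E\,(1-\rho^4\langle\bar v,\bar v'\rangle^2)^{-(n-1)/2}\le\mathbb E\exp(n\rho^4\langle\bar v,\bar v'\rangle^2).$$

After averaging over $g$, the pairs $(v_i,v_i')$ are i.i.d. centered Gaussian, with variances $1/q$ and correlation
$$\omega=\frac{\tau^2}{q+\tau^2}\le\frac{100\rho^2n}{q}.$$
Thus $\langle v,v'\rangle=\omega\|v\|^2+\sqrt{(1-\omega^2)/q}\,\|v\|\zeta$ with $\zeta$ standard normal. It follows that $\langle\bar v,\bar v'\rangle^2\le32\omega^2+8\zeta^2/q$, and so
$$1+\chi^2\le\exp(32n\rho^4\omega^2)\,(1-16n\rho^4/q)^{-1/2}.$$

Suppose $n\le c(d^2\log m/h^4)^{1/3}$. Then $n\rho^4\omega^2\le Cc^3\log m$ and $n\rho^4/q\le Cc$. For small $c$, averaging over the conditioning gives
$$\chi^2(Q_k\|Q_0)\le m^{1/1000}-1\le m/1000.$$
By (6) and (9), the average probability of returning $\mathcal J(T_k)$ under $P_k$ is at most $1/2+1000^{-1/2}+0.03<3/5$. ∎

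### D.2 Theorem 3: The Second Term

Put $N=\lfloor d/4\rfloor$, $p=d-2N$ and $\rho=3h$. The sensors are $y_l$ and $z_l=y_l/2+\xi_l$ for $l\le N$, and a block $x\in\mathbb R^p$. Under $\Sigma_{\rm A}$, the $y_l$, $\xi_l$ and $x$ are independent and standard.

In hypothesis $k\in\{1,\dots,N\}$, the only change is $\mathrm{Cov}(x,\xi_k)=\rho u$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$. Then $T^*=\{(z_k,\mathrm{sen})\}$, and we may again take $\kappa=2$.

For $T=\{(z_k,\mathrm{pro})\}$, the $(x,y_k)$ block of $\Gamma(T)$ is $-2\rho u/5$. For any other $T\ne T^*$ with $|T|\le1$, the $(x_j,z_k)$ entry equals $\rho u_j$ for all but at most one $j$. So Assumption 2 holds.

Let $Q_k$ be the law of the data in hypothesis $k$, and let $Q$ be the law with no fault. By (7),
$$1+\chi^2(Q_k\|Q)=\mathbb E(1-\rho^2\langle u,u'\rangle)^{-n}\le\mathbb E\,e^{2n\rho^2|\langle u,u'\rangle|}\le2e^{2n^2\rho^4/p},$$
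where $u'$ is an independent copy of $u$. If $n\le c\sqrt{d\log d}/h^2$ with $c$ small, this is at most $2\sqrt d$. By (6), the average success probability is $O(d^{-1/4})$. This completes the proof of Theorem 3. ∎

Corollary 1 follows from Theorem 3 and from Theorem 2 with $\delta=1/3$.

### D.3 Proof of Proposition 3

A labelling of $\mathcal J$ is a certificate that can be checked in polynomial time. For hardness we reduce from Exact Cover [16].

Let the given subsets of $\{1,\dots,q\}$ be indexed by $j\in\mathcal J$, and take the unlabelled sensors to be $\mathcal I=\{0,1,\dots,q\}$. In $\mathbb R^{\mathcal I}$, let $u_j$ be the indicator of the $j$th subset and $a$ the indicator of $\{1,\dots,q\}$.

Give both covariance matrices the identity as their $\mathcal J\times\mathcal J$ block, and set
$$\begin{aligned}(\Sigma_{\rm A})_{\mathcal Ij}&=\epsilon(e_0-u_j),&(\Sigma_{\rm A})_{\mathcal{II}}&=I,\\(\Sigma_{\rm B})_{\mathcal Ij}&=\epsilon(e_0+u_j),&(\Sigma_{\rm B})_{\mathcal{II}}&=I+2\epsilon^2(e_0a^\top+ae_0^\top).\end{aligned}$$
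With $\epsilon=1/(4d)$, all eigenvalues lie in $[1/2,2]$ by Gershgorin's theorem.

If $\mathcal J(T)=\mathcal J$, then on $\mathcal I\times\mathcal I$,
$$\Gamma(T)=2\epsilon^2(e_0v^\top+ve_0^\top),\qquad v=a-\sum_{j\in\mathcal P(T)}u_j.$$
This vanishes exactly when the subsets labelled pro form an exact cover. ∎
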